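# A Short Proof of the Logarithmic Bounds for Nonconstructive Finite Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Zeugmann showed that help-words of length $2\log n$ suffice to finitely learn minimal programs for the first $n+1$ functions of an indexed family, and that length $c\log n$ with $c<1$ does not suffice in general.

We give a short proof of this result in a sharper form: $\log n$ bits always suffice, and for one family $\log n-O(1)$ bits are necessary for every $n$. That family is defined by a single formula, and the lower bound follows by comparing two of its members. We also include brief proofs of their upper bounds for learning all recursive functions in the limit.

**Keywords:** inductive inference, finite learning, indexed families, nonconstructivity, advice

## 1. Introduction

A problem with no algorithmic solution may become solvable once a few correct bits are supplied from outside. Bārzdiņš [2] counted such bits for initial segments of recursively enumerable sets, Karp and Lipton [12] did so in complexity theory, and Freivalds [8] for finite automata.

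Freivalds and Zeugmann [9] brought this measure to Gold's [10] model of learning. A strategy reads the values of an unknown function among $\psi_0,\dots,\psi_n$, together with a *help-word* that depends only on $n$. The required length of this word is the *amount of nonconstructivity*. Jain, Stephan, and Zeugmann [11] later studied the same measure for language learning.

The report [9] does not label any one result as its main theorem. We take it to be the two-sided bound for finite learning of indexed families (Theorems 5 and 6 and Corollary 7 there). The lower bound is the only impossibility theorem of the report and has by far its longest proof. That proof enumerates all strategies and builds a pair of functions against each strategy and help-word, with three cases according to the hypothesis produced.

In the present paper we show that the hypothesis need not be examined at all. It is enough to know *when* the strategy commits itself on the zero function. This moment is computable from the help-word, so a function with a small index can stay at zero until just afterwards.

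The ingredients are classical. The zero function and the step functions form the usual example of an enumerable class that is not finitely learnable (see [15] for background). Our quantitative use of them is in the spirit of the busy beaver bound, by which a number exceeding the outputs of all short programs has no short description (cf. Chaitin [6], Andreev [1]). A related qualitative result is due to Brattka [4, Proposition 18]: computing a Gödel number from a function and an upper bound on its least Gödel number requires the halting problem as an oracle. Our proofs assume none of these results and no result of [9].

## 2. Preliminaries

Our notation is that of [9] and Rogers [13]. Let $\mathbb N=\{0,1,2,\dots\}$. We write $\mathcal P$ and $\mathcal R$ for the partial recursive and the recursive functions of one variable, and $\mathcal P^2$ and $\mathcal R^2$ for those of two variables. The constant zero function is $o$, and $f^m$ is the code of $(f(0),\dots,f(m))$.

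A *numbering* is a function $\psi\in\mathcal P^2$, and $i$ is a *$\psi$-program* for $\psi_i=\lambda x.\psi(i,x)$. The least $\psi$-program for $f$ is $\min_\psi f$. If $\psi\in\mathcal R^2$, then $\{\psi_i\mid i\in\mathbb N\}$ is an *indexed family* with numbering $\psi$.

Throughout, $\varphi$ is an arbitrary Gödel numbering and $\Phi$ is a complexity measure for it (Blum [3]). Thus $\Phi_i(x)$ is defined exactly when $\varphi_i(x)$ is, and "$\Phi_i(x)\le t$" is decidable.

Help-words are binary strings, and $|w|$ is the length of $w$. As arguments of functions, they are identified with numbers by a fixed computable bijection. As in [9], $\log n$ means $\lfloor\log_2n\rfloor+1$, and we set $\log 0=1$. So $\log n$ is the number of binary digits of $n$.

**Definition 1** (cf. Gold [10], Freivalds and Zeugmann [9]). *A strategy $S\in\mathcal P^2$ with help-word $w$* learns $f\in\mathcal R$ in the limit *with respect to $\psi$ if all hypotheses $j_m=S(f^m,w)$ are defined and all but finitely many equal one $\psi$-program $j$ for $f$. The learning is*

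(1) finite *if, in addition, $j_{m-1}=j_m$ implies $j_k=j_m$ for all $k\ge m$;*

(2) minimal *if, in addition, $j=\min_\psi f$.*

In finite learning, therefore, a hypothesis output twice in a row must be correct.

**Definition 2** (Freivalds and Zeugmann [9]). *For each of these modes, $S$ learns $\mathcal U\subseteq\mathcal R$* with nonconstructivity $d(n)$ *with respect to $\psi$ if for every $n$ there is a word $w$ with $|w|\le d(n)$ such that $S$ with $w$ learns every $f\in\mathcal U\cap\{\psi_0,\dots,\psi_n\}$ in that mode.*

## 3. Results

The four theorems below are proved independently of each other. The main result consists of Theorems 3 and 4.

We begin with learning in the limit. The first statement is Theorem 1 of [9]. The idea of using an upper bound on a program is due to Freivald and Wiehagen [7], and the proof is a variant of amalgamation (cf. [5, 14]). We arrange for all amalgams to be total. Gold's identification by enumeration [10] then applies, and no clocked cancellation of programs is needed.

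**Theorem 1.** *Let $d\in\mathcal R$ be strictly increasing, and let $d_{inv}(n)=\mu y[d(y)\ge n]$. Then $\mathcal R$ is learnable in the limit with nonconstructivity $\log d_{inv}(n)$ with respect to $\varphi$.*

*Proof.* The help-word is $d_{inv}(n)$ in binary, from which the strategy computes $u=d(d_{inv}(n))\ge n$. From $u$ and a finite sequence $\sigma$ one can compute a $\varphi$-program $a(u,\sigma)$ for the following procedure. On input $x$, search by dovetailing for an $i\le u$ such that $\varphi_i$ extends $\sigma$ and $\varphi_i(x)$ is defined, and return $\varphi_i(x)$.

Let $f\in\mathcal R\cap\{\varphi_0,\dots,\varphi_n\}$, and let $g_k$ be the function computed by $a(u,f^k)$. Since $f$ has a program at most $u$, each $g_k$ is total, and $g_k^k=f^k$. For large $k$, no $\varphi_i$ with $i\le u$ that somewhere converges to a value different from that of $f$ extends $f^k$. Hence $g_k=f$ for large $k$.

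On input $f^m$, the strategy outputs $a(u,f^k)$ for the least $k\le m$ with $g_k^m=f^m$. Such a $k$ exists because $k=m$ qualifies. As $m$ grows, it settles on the least $k$ with $g_k=f$. ∎

For minimal learning in the limit, Theorems 2 and 3 of [9] use $n+1$ and $2\log n$ bits, respectively. It is enough to name one program.

**Theorem 2.** *The class $\mathcal R$ is minimally learnable in the limit with nonconstructivity $\log n$ with respect to $\varphi$.*

*Proof.* Let $r_i(m)$ be the largest $r\le m$ such that $\Phi_i(x)\le m$ for all $x<r$. If $\varphi_i$ is total, then $r_i(m)$ tends to infinity. Otherwise it is eventually constant.

The help-word is the binary numeral of a non-total program $j\le n$ for which this constant is largest. On input $f^m$, the strategy outputs the least $i\le m$ such that
$$r_i(m)>r_j(m)\qquad\text{and}\qquad \varphi_i(x)=f(x)\ \text{ for all }x<r_i(m),$$
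and it outputs $0$ if there is none. If $\varphi_0,\dots,\varphi_n$ are all total, the help-word is empty and the first test is omitted.

For large $m$, an index $i\le n$ passes the first test exactly when $\varphi_i$ is total, and so passes both exactly when $\varphi_i=f$. Thus the hypotheses converge to $\min_\varphi f$ whenever $\min_\varphi f\le n$. ∎

We now turn to finite learning of indexed families. As in Theorem 5 of [9], the help-word counts distinct functions. The separate encoding of $n$ used there can be dropped, because the length of the word already gives a usable bound. This device is standard in Kolmogorov complexity (cf. [1]).

**Theorem 3.** *Every indexed family with numbering $\psi\in\mathcal R^2$ is minimally and finitely learnable with nonconstructivity $\log n$ with respect to $\psi$.*

*Proof.* Let $\ell=\log n$, so that $n<2^\ell$, and let $k$ be the number of distinct functions $\psi_i$ with $i<2^\ell$. The help-word is $k-1$ written with exactly $\ell$ bits. It determines both $\ell$ and $k$.

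On input $f^m$, the strategy checks whether $\{\psi_i^m\mid i<2^\ell\}$ has $k$ elements. If not, it outputs $m$. If so, it outputs the least $i<2^\ell$ with $\psi_i^m=f^m$.

The check succeeds exactly when the arguments $0,\dots,m$ separate all $k$ functions, that is, from some $m_0$ on. For $f\in\{\psi_0,\dots,\psi_n\}$ the hypotheses are therefore $0,1,\dots,m_0-1,j,j,\dots$ with $j=\min_\psi f$, as required. ∎

The next theorem shows that this is optimal up to an additive constant, even if minimal programs are not demanded.

**Theorem 4.** *There is a numbering $\psi\in\mathcal R^2$ such that every strategy $S\in\mathcal P^2$ has a constant $C$ with the following property. For all $n$ and $w$, if $S$ with help-word $w$ finitely learns each of $\psi_0,\dots,\psi_n$ with respect to $\psi$, then $|w|\ge\log n-C$.*

*Proof.* Let $[e,w]$ be the number whose binary numeral is $10^e1w$, where $0^e$ is a block of $e$ zeros. Both $e$ and $w$ can be read off this numeral. Define
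$$\psi_i(x)=\begin{cases}1,&\text{if } i=[e,w],\ \ \Phi_e(w)\le x,\ \text{ and }\ \varphi_e(w)<x;\\ 0,&\text{otherwise.}\end{cases}$$
The condition is decidable, so $\psi\in\mathcal R^2$. Moreover, $\psi_0=o$.

Given $S$, choose a program $e$ such that, for all $w$,
$$\varphi_e(w)=\mu m\ge1\,\big[\,S(o^{m-1},w)=S(o^m,w)\,\big].$$

Suppose that $S$ with $w$ finitely learns $\psi_0,\dots,\psi_n$. Since $\psi_0=o$, the value $m=\varphi_e(w)$ is defined, and the repeated hypothesis $S(o^m,w)$ is a program for $o$.

Let $i=[e,w]$. Then $\psi_i(x)=0$ for all $x\le m$, so on $\psi_i$ the strategy repeats the same program for $o$. But $\psi_i(x)=1$ for large $x$. Hence $S$ with $w$ does not finitely learn $\psi_i$, and so $n<i$. Counting binary digits gives
$$\log n\le\log i=|w|+e+2 .$$
Thus $C=e+2$ works. ∎

The numbering above makes no mention of strategies, and the one function $o$ serves against all of them. Correctness on $o$ already tells us what the repeated hypothesis computes, which removes the three cases of [9]. The digit count replaces the chain of eight inequalities that locates the diagonal functions there.

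Theorem 6 and Corollary 7 of [9] follow at once.

**Corollary 5.** *There is an indexed family $\mathcal U$ with numbering $\psi\in\mathcal R^2$ such that, for every $c\in(0,1)$, no strategy finitely learns $\mathcal U$ with nonconstructivity $c\log n$ with respect to $\psi$. In particular, no strategy does so minimally.*

*Proof.* Take $\psi$ from Theorem 4 and $\mathcal U=\{\psi_i\mid i\in\mathbb N\}$. Such a strategy would give $c\log n\ge\log n-C$ for all $n$, which is false for large $n$. ∎

## 4. Conclusions

The worst-case amount of nonconstructivity for finite learning of indexed families is $\log n$ up to an additive constant, whether or not minimal programs are required (cf. Theorems 3 and 4). This closes the gap between $c\log n$ and $2\log n$ in [9].

Beyond the definitions, the lower bound needs only a program for one unbounded search. About hypotheses it uses only that one hypothesis cannot name two different functions. It therefore remains true if the strategy's outputs are interpreted in any other hypothesis space.

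For the class $\mathcal R$, we have halved the bound for minimal learning in the limit (cf. Theorem 2). We have not addressed whether this is optimal, nor the bound $n+1$ for minimal finite learning of $\mathcal R$ (Theorem 4 of [9]), whose proof is already only a few lines long.

## References

[1] M. Andreev. Busy beavers and Kolmogorov complexity. arXiv:1703.05170, 2017.

[2] J. M. Bārzdiņš. Complexity of programs to determine whether natural numbers not greater than $n$ belong to a recursively enumerable set. *Soviet Mathematics Doklady*, 9:1251–1254, 1968.

[3] M. Blum. A machine-independent theory of the complexity of recursive functions. *Journal of the ACM*, 14(2):322–336, 1967.

[4] V. Brattka. On the complexity of computing Gödel numbers. arXiv:2302.04213, 2023.

[5] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoret. Comput. Sci.*, 25(2):193–220, 1983.

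[6] G. J. Chaitin. Computing the busy beaver function. In *Open Problems in Communication and Computation*, pages 108–112. Springer, 1987.

[7] R. V. Freivald and R. Wiehagen. Inductive inference with additional information. *Elektronische Informationsverarbeitung und Kybernetik*, 15(4):179–185, 1979.

[8] R. Freivalds. Amount of nonconstructivity in finite automata. In *CIAA 2009*, volume 5642 of *Lecture Notes in Computer Science*, pages 227–236. Springer, 2009.

[9] R. Freivalds and T. Zeugmann. On the amount of nonconstructivity in the inductive inference of recursive functions. TCS Technical Report, Series A, No. 49, Hokkaido University, December 2010. Conference version in *TAMC 2011*, volume 6648 of *Lecture Notes in Computer Science*, pages 332–343. Springer, 2011. Theorem numbers refer to the report.

[10] E. M. Gold. Language identification in the limit. *Inform. Control*, 10(5):447–474, 1967.

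[11] S. Jain, F. Stephan, and T. Zeugmann. On the amount of nonconstructivity in learning formal languages from text. *Information and Computation*, 281:104668, 2021.

[12] R. M. Karp and R. J. Lipton. Turing machines that take advice. *L'Enseignement Mathématique*, 28:191–209, 1982.

[13] H. Rogers, Jr. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, 1967.

[14] R. Wiehagen. *Zur Theorie der Algorithmischen Erkennung.* Dissertation B, Humboldt-Universität zu Berlin, 1978.

[15] T. Zeugmann and S. Zilles. Learning recursive functions: A survey. *Theoret. Comput. Sci.*, 397(1–3):4–56, 2008.
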